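# Robust Inverse Regression for Contaminated Elliptical Functional Data: Minimax Rates and a Statistical Query Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust functional inverse regression is meant to withstand outlying curves. We ask how much contamination can be withstood, and at what computational cost. The predictor is elliptical, with no moment conditions, unknown eigenfunctions, and scatter eigenvalues of order $j^{-a}$, $a>1$. The response depends on a fixed number of directions that have smoothness $s\ge a/2$ and satisfy a coverage condition. When a fraction $\varepsilon$ of the distribution is arbitrary, we show that the minimax error for the dimension reduction subspace has order
$$n^{-s/(2s+a+1)}+\varepsilon^{2s/(2s+a)}.$$
The optimal estimator rests on an inequality between Kendall correlations. We then construct a polynomial-time estimator whose error bound, up to logarithms, has the additional term $(\varepsilon^6/n)^{s/(8s+4a+2)}$. This term dominates over a polynomial range of $\varepsilon$. On that range, no statistical query estimator with polynomially many queries improves on it by more than logarithmic factors. This last bound concerns the statistical query model, not all polynomial-time algorithms.

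*Key words and phrases:* elliptical distribution, functional data, Huber contamination, minimax rate, sliced inverse regression, statistical query.

## 1. Introduction

Samples of curves often contain recordings that do not follow the model, and these are hard to find by inspection. The difficulty is acute in functional regression. Estimating a direction requires inverting a compact operator, so a few ordinary-looking curves can have a large effect on the answer.

Sliced inverse regression (Li, 1991) was extended to functional predictors by Ferré and Yao (2003). For clean data with four moments, Chen et al. (2023) showed that it attains the minimax rate known from functional linear regression (Hall and Horowitz, 2007). To obtain robustness, Chen, Zhang and Zhou (2022) replaced covariance matrices with multivariate Kendall's tau matrices. Solea, Christou and Song (2023), whose work is our starting point, carried this proposal to multivariate elliptical functional data. They study outliers numerically, but their rates assume an uncontaminated sample. Their identification result also needs correction; see Remark 1.

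More is known about contaminated linear regression in $\mathbb R^d$. Depth estimators attain the error $\sqrt{d/n}+\varepsilon$ (Gao, 2020), but no efficient implementation is known. For Gaussian predictors with unknown covariance, Diakonikolas, Kong and Stewart (2019) obtained error nearly $\varepsilon$ in polynomial time from about $d^2/\varepsilon^2$ observations. They also gave a statistical query lower bound of order $\sqrt\varepsilon$ for subquadratic sample sizes. Certifiable fourth moments give error $\varepsilon^{3/4}$ (Bakshi and Prasad, 2021), and Diakonikolas et al. (2025) studied related mean and covariance problems near $n=\varepsilon^2d^2$. Functional data lead to the range between $d^2$ and $d^2/\varepsilon^2$, where these results do not determine the rate.

Our contributions, under the assumptions of Section 2, are as follows.

- We characterize the dimension reduction subspace by an inequality between Kendall correlations. This gives the minimax rate under contamination up to constants, without moments or eigenvalue gaps.
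- For well-conditioned elliptical predictors in $\mathbb R^d$, with $d$ above a constant and $n\ge d^2\log^{12}n$, we give a polynomial-time estimator with error
$$\sqrt{d/n}+\varepsilon+\varepsilon^{3/4}(d^2/n)^{1/8},$$
up to logarithms. We prove a statistical query lower bound matching the third term. To our knowledge this term has not been identified before.
- We derive the corresponding bounds for functional data, and find the contamination levels at which the two rates differ.

Section 2 sets out the model, and Section 3 gives the characterization and the estimators. Section 4 contains the rates and Section 5 the algorithm. The proofs are in the Supplementary Material at the end.

## 2. Contaminated elliptical random elements in Hilbert spaces

Let $\mathscr H$ be a separable Hilbert space, for example a direct sum of $p$ function spaces.

**Assumption 1.** We have
$$X=\mu+SN,\qquad Y=g(\langle\beta_1,N\rangle,\ldots,\langle\beta_K,N\rangle,S,e).\tag{2.1}$$
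Here $N$ is centered Gaussian with injective covariance operator $\Sigma$, the scalar $S$ is positive, $N,S,e$ are independent, and $\beta_1,\ldots,\beta_K$ are linearly independent.

Every elliptical law of infinite rank is a Gaussian scale mixture (Boente, Salibián Barrera and Tyler, 2014). We only exclude an atom of $S$ at zero. Since $\langle\beta_k,X\rangle=\langle\beta_k,\mu\rangle+S\langle\beta_k,N\rangle$, model (2.1) contains the usual multiple-index model in $X$. The target is $\mathcal S=\operatorname{span}\{\beta_1,\ldots,\beta_K\}$.

Write $\langle u,v\rangle_\Sigma=\langle u,\Sigma v\rangle$. For $K$-dimensional subspaces, let
$$\angle(\mathcal A,\mathcal B)=\max_{0\ne b\in\mathcal B}\min_{u\in\mathcal A}\|u-b\|/\|b\|.$$
This is the operator-norm distance between their orthogonal projections. Define $\angle_\Sigma$ in the same way from $\|\cdot\|_\Sigma$. The first distance measures error in the directions, and the second measures error in the sufficient predictors.

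Fix disjoint nonempty slices $J_1,\ldots,J_H$. With tildes denoting an independent copy, put
$$G=\frac{X-\tilde X}{(S^2+\tilde S^2)^{1/2}},\qquad L_h=I(Y\in J_h)-I(\tilde Y\in J_h).$$
Conditioning on $(S,\tilde S)$ shows that $G$ is centered Gaussian with covariance $\Sigma$. Its spatial sign $U=G/\|G\|$ equals that of $X-\tilde X$, and so is observed.

**Assumption 2.** For some $\kappa\in(0,1]$ and every $\beta\in\mathcal S$,
$$\max_h|\mathbb E(L_h\langle\beta,G\rangle)|\ge\kappa\|\beta\|_\Sigma.$$

For Gaussian $X$, this is the usual coverage condition on the slice means. In general it is a version of that condition that needs no moments of $X$.

**Assumption 3.** We have $\Sigma=\sum_{j\ge1}\lambda_j\psi_j\otimes\psi_j$, with nonincreasing eigenvalues and an unknown orthonormal basis $\{\psi_j\}$. For some $a>1$, $s\ge a/2$ and $M\ge2$,
$$M^{-1}j^{-a}\le\lambda_j\le Mj^{-a},\qquad \sum_{j>k}\langle\beta,\psi_j\rangle^2\le Mk^{-2s}\|\beta\|^2\quad(\beta\in\mathcal S,\ k\ge1).$$

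We also use a finite-dimensional counterpart.

**Assumption 4.** We have $\mathscr H=\mathbb R^d$, and the condition number of $\Sigma$ is at most $M$, where $M\ge 2$.

Let $\mathcal P$ be the class of laws of $(X,Y)$ satisfying Assumptions 1–3. Let $\mathcal P_d$ be the class satisfying Assumptions 1, 2 and 4.

**Definition 1.** For $0\le\varepsilon\le1/2$, a law $Q$ is an *$\varepsilon$-contamination* of $P$ if their total variation distance is at most $\varepsilon$. It is a *Huber contamination* if $Q\ge(1-\varepsilon)P$.

We observe $n\ge4$ independent draws from $Q$, so both curves and responses may be affected. The upper bounds allow every $\varepsilon$-contamination. The lower bounds use only Huber contaminations.

The positive constants $c,C,c_0,d_0,n_0$ depend only on $a,s,K,H,M,\kappa$. Estimators may use these parameters and $\varepsilon$. Every lower bound assumes that the classes are large enough, in the sense that
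$$H\ge K+1,\qquad \kappa\le K^{-3/2}/3,\qquad\text{and, for }\mathcal P,\quad M\ge\max(K^{2s},4^{s+1}).\tag{2.2}$$

### 2.1 Spatial sign Kendall's tau covariance operator

Let $T=\mathbb E(U\otimes U)$. Symmetry of the Gaussian scores and the identity $x^{-1}=\int_0^\infty e^{-tx}dt$ give the known formula (see Dürre, Tyler and Vogel, 2016)
$$T\psi_j=\lambda_jf(\lambda_j)\psi_j,\qquad f(\lambda)=\int_0^\infty\frac{dt}{(1+2t\lambda)\prod_k(1+2t\lambda_k)^{1/2}}.\tag{2.3}$$
Using $1+x\le e^x$ for one bound, and keeping three factors of the product for the other, gives $(3\operatorname{tr}\Sigma)^{-1}\le f(\lambda_j)\le\lambda_3^{-1}$. Hence, under Assumption 3,
$$c\Sigma\preceq T\preceq C\Sigma.\tag{2.4}$$

**Remark 1.** Theorem 2 of Solea, Christou and Song (2023) asserts that $\mathbb E(X\mid Y)-\mu\in T\mathcal S$. This fails in general. Take Gaussian $X$ with $\lambda_1>\lambda_2$, let $\beta=\psi_1+\psi_2$, and let $Y=\langle\beta,X\rangle+e$ with Gaussian noise. The centered inverse regression curve spans $\Sigma\beta$. Since $f$ is strictly decreasing, $T\beta$ is not parallel to $\Sigma\beta$. The discrepancy vanishes when the directions are eigenfunctions, as in their simulations. We use $T$ only to choose coordinates.

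### 2.2 Statistical query estimators

**Definition 2** (Kearns, 1998; Feldman et al., 2017). A *statistical query estimator at sample size $n$* adaptively chooses measurable functions of $(X,Y)$ with values in $[0,1]$. For a function with mean $\pi$ under $Q$, an oracle returns a number within $\max[n^{-1},\{\pi(1-\pi)/n\}^{1/2}]$ of $\pi$. The estimator may randomize and may compute without restriction between queries.

The tolerance is the sampling error of an average of $n$ observations. This is a standard model for procedures built from moments, gradients and iterative reweighting.

## 3. Robust inverse regression

### 3.1 Population level

Define the Kendall correlations
$$\tau(u,b)=\mathbb E(\operatorname{sign}\langle u,U\rangle\operatorname{sign}\langle b,U\rangle),\qquad \theta_h(u)=\mathbb E(L_h\operatorname{sign}\langle u,U\rangle).$$
For a $K$-dimensional subspace $\mathcal A$, let
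$$D(\mathcal A)=\sup_{u\ne0}\Big\{\max_h|\theta_h(u)|-\sup_{b\in\mathcal A}\tau(u,b)\Big\}.\tag{3.1}$$

**Theorem 1.** *Under Assumptions 1 and 2, if $\dim\mathscr H>2K$, then $D(\mathcal S)=0$ and*
$$D(\mathcal A)\ge\tfrac13\kappa^{3/2}\angle_\Sigma(\mathcal A,\mathcal S).$$

Thus no projection is more concordant with a slice indicator than it is with some sufficient predictor. Every other $K$-dimensional subspace violates this property in proportion to its error. The criterion involves only bounded functions and inverts no operator.

### 3.2 Sample level

Group the observations into disjoint pairs, and compute $(U_i,L_{i1},\ldots,L_{iH})$ for each pair. Assign a fixed unit vector to any zero difference.

In $\mathbb R^d$, let $\hat{\mathcal S}_1$ minimize (3.1) with expectations replaced by averages over the pairs. Let $\hat{\mathcal S}_2$ be the output of the polynomial-time algorithm in Section 5.1.

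For functional data, put $r=s+a/2$ and
$$m_1=\min\{n^{1/(2r+1)},\varepsilon^{-1/r}\},\qquad m_2=\min\{m_1,(n/\varepsilon^6)^{1/(8r+2)}\}.\tag{3.2}$$
Let $\hat T$ be the average of $U_i\otimes U_i$ over the first half of the sample, with ordered eigenpairs $(\hat\vartheta_j,\hat\psi_j)$. To define $\hat{\mathcal S}_k$, $k=1,2$, take $m=\lfloor c_0m_k\rfloor$. Apply the corresponding finite-dimensional estimator to the second half, using the coordinates
$$\big(\hat\vartheta_j^{-1/2}\langle\hat\psi_j,X\rangle\big)_{j\le m}.\tag{3.3}$$
Finally, identify $b\in\mathbb R^m$ with $\sum_jb_j\hat\vartheta_j^{-1/2}\hat\psi_j$. Whenever a step is undefined, an estimator returns an arbitrary $K$-dimensional subspace.

## 4. Asymptotic theory

### 4.1 Convergence rates for random vectors

**Theorem 2.** *Let $d\ge d_0$, and let $Q$ be an $\varepsilon$-contamination of $P\in\mathcal P_d$. Each of the following holds with probability at least $0.95$.*

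*(a) $\angle(\hat{\mathcal S}_1,\mathcal S)\le C(\sqrt{d/n}+\varepsilon)$.*

*(b) If $n\ge d^2\log^{12}n$, then*
$$\angle(\hat{\mathcal S}_2,\mathcal S)\le C(\log n)^6\big\{\sqrt{d/n}+\varepsilon+\varepsilon^{3/4}(d^2/n)^{1/8}\big\}.$$

**Theorem 3.** *Assume (2.2) and $d\ge d_0$.*

*(a) For every estimator, there are $P\in\mathcal P_d$ and a Huber contamination under which, with probability at least $1/2$,*
$$\angle(\hat{\mathcal S},\mathcal S)\ge c\min(1,\sqrt{d/n}+\varepsilon).$$

*(b) Let $n\ge\max(n_0,d^2)$ and $\varepsilon\ge n^{-1/2}$. For every statistical query estimator making at most $n^{\log n}$ queries, there are $P\in\mathcal P_d$, a Huber contamination and a valid oracle such that, with probability at least $1/2$,*
$$\angle(\hat{\mathcal S},\mathcal S)\ge c(\log n)^{-2}\varepsilon^{3/4}(d^2/n)^{1/8}.$$

The third term has a simple explanation. Outliers at distance $R$ along an unknown direction can bias the estimate by $\varepsilon R$. Their effect on second moments can be absorbed into the unknown scatter. They change fourth moments by about $\varepsilon R^4$, and a spectral method resolves fourth moments to accuracy $d/\sqrt n$. Equating these two quantities gives $\varepsilon R=\varepsilon^{3/4}(d^2/n)^{1/8}$.

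### 4.2 Convergence rates for random functions

**Theorem 4.** *If $Q$ is an $\varepsilon$-contamination of $P\in\mathcal P$, then with probability at least $0.9$,*
$$\angle(\hat{\mathcal S}_1,\mathcal S)\le Cm_1^{-s},\qquad\angle_\Sigma(\hat{\mathcal S}_1,\mathcal S)\le Cm_1^{-r}.$$
*Conversely, assume (2.2). For every estimator there are $P\in\mathcal P$ and a Huber contamination under which, with probability at least $1/2$, the two errors are at least $cm_1^{-s}$ and $cm_1^{-r}$.*

At $\varepsilon=0$, the first rate agrees with that of Chen et al. (2023), whose coefficient decay exponent is $s+1/2$. They assume fourth moments and eigenvalue gaps, whereas we assume ellipticity and two-sided eigenvalue bounds. The point of Theorem 4 is its dependence on $\varepsilon$. In particular, contamination costs only order $\varepsilon$ for the sufficient predictors, although the problem is ill posed.

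**Theorem 5.** *(a) If $Q$ is an $\varepsilon$-contamination of $P\in\mathcal P$, then with probability at least $0.9$ the polynomial-time estimator satisfies*
$$\angle(\hat{\mathcal S}_2,\mathcal S)\le C(\log n)^6m_2^{-s},\qquad\angle_\Sigma(\hat{\mathcal S}_2,\mathcal S)\le C(\log n)^6m_2^{-r}.$$

*(b) Assume (2.2), $n\ge n_0$, and*
$$n^{-(6r+1)/(12r+6)}\le\varepsilon\le n^{-r/(2r+2)}.\tag{4.1}$$
*For every statistical query estimator making at most $n^{\log n}$ queries, there are $P\in\mathcal P$, a Huber contamination and a valid oracle such that, with probability at least $1/2$, the two errors are at least $c(\log n)^{-2}m_2^{-s}$ and $c(\log n)^{-2}m_2^{-r}$.*

Outside (4.1) we have $m_2=m_1$, so $\hat{\mathcal S}_2$ is minimax up to logarithms. Inside it, $m_2=(n/\varepsilon^6)^{1/(8r+2)}$. Table 1 gives an example with the eigenvalue decay of Brownian motion.

**Table 1:** Error in the directions for $a=2$ and $s=1$, ignoring logarithms

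| Contamination | Minimax rate | Bound for $\hat{\mathcal S}_2$ |
|---|---|---|
| $\varepsilon\le n^{-13/30}$ | $n^{-1/5}$ | $n^{-1/5}$ |
| $n^{-13/30}\le\varepsilon\le n^{-2/5}$ | $n^{-1/5}$ | $\varepsilon^{1/3}n^{-1/18}$ |
| $n^{-2/5}\le\varepsilon\le n^{-1/3}$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/3}n^{-1/18}$ |
| $\varepsilon\ge n^{-1/3}$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ |

The lower bound in Theorem 5(b) is unconditional within the statistical query model. It is evidence, not proof, that no polynomial-time method does better. The same barrier appears for U-statistics with arbitrary kernels.

**Proposition 1.** *In the setting of Theorem 3(b) or 5(b), there are a law $P_0$ in the class and a random Huber contamination $Q_v$ of a law $P_v$ in the class with the following properties. The subspaces of $P_0$ and $P_v$ are separated by the stated lower bound. If a real statistic $F$ is a finite sum of $P_0$-square-integrable functions, each involving at most $\log^2n$ observations, then*
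$$|\mathbb E_v\mathbb E_{Q_v}F-\mathbb E_{P_0}F|\le C(\log n)^{-4}\operatorname{var}_{P_0}(F)^{1/2}.$$

## 5. Implementation

Put $\gamma=4\max(\varepsilon,n^{-1/2})$. For an invertible $d\times d$ matrix $W$, define
$$Z_i=\sqrt d\,WU_i/\|WU_i\|,\qquad\Psi_i=Z_iZ_i^\top-I.$$
We regard $\Psi_i$ as a vector in the space of traceless symmetric matrices, with the Frobenius inner product. The *weights* of a fold of $n_1$ pairs solve, to within $1/n$, the semidefinite program
$$\text{minimize }\lambda_{\max}\Big(\sum_iw_i\Psi_i\otimes\Psi_i\Big)\quad\text{subject to }0\le w_i\le n_1^{-1},\ \ \sum_iw_i\ge1-\gamma.\tag{5.1}$$

Weights of this type come from Diakonikolas et al. (2019) and Cheng, Diakonikolas and Ge (2019). Repeated standardization of signs goes back to Tyler (1987), and Novikov (2025) combined it with filtering. Robust gradient steps were studied by Prasad et al. (2020). Here a single fourth-moment program controls both the standardization and a clipped regression step.

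For initialization we use a result of Diakonikolas, Kane and Pensia (2020). Suppose a fraction at most $\gamma$ of $n_1$ independent, identically distributed vectors with covariance $\Xi$ is replaced arbitrarily. If $\gamma'=\gamma+\log(1/\alpha)/n_1$ is below an absolute constant, a polynomial-time estimator of the mean has, with probability at least $1-\alpha$, error at most
$$C\{(\operatorname{tr}\Xi/n_1)^{1/2}+(\gamma'\|\Xi\|_{\rm op})^{1/2}\}.\tag{5.2}$$

### 5.1 Algorithm for $\hat{\mathcal S}_2$

1. Let $t=\lceil\log_2n\rceil$. Form $2t+1$ disjoint folds of $n_1=\lfloor n/(4t+2)\rfloor$ pairs.
2. With $W=I$, estimate the mean of $\Psi_i$ on the first fold by the estimator in (5.2). Call the result $\hat B$, and set $W=(I+\hat B)^{-1/2}$.
3. On each of the next $t$ folds, compute the weights and $\hat B=\sum_iw_i\Psi_i$. Replace $W$ by $(I+\hat B)^{-1/2}W$.
4. Keep $W$ fixed and set $b_1=\cdots=b_H=0$. On each remaining fold, compute the weights and update
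$$b_h\leftarrow b_h+\sum_iw_i\operatorname{clip}(L_{ih}-b_h^\top Z_i)Z_i,$$
where clip truncates to $[-\log n,\log n]$.
5. Return the image under $W^\top$ of the leading $K$-dimensional left singular space of $(b_1,\ldots,b_H)$.

Running time counts real arithmetic and standard matrix decompositions. For curves, (3.3) is computed from the matrix of inner products between observations.

## Supplementary Material

Throughout, $\ell=\log n$, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable. Distances between subspaces computed from uniformly equivalent norms are comparable. In particular, $\angle\asymp\angle_\Sigma$ under Assumption 4.

### S1. Proofs of Theorems 1 and 2(a)

Condition on $S,\tilde S,e,\tilde e$ and on all $\langle\beta_k,N\rangle$ and $\langle\beta_k,\tilde N\rangle$. The variables $\langle u,G\rangle$ with $u\perp_\Sigma\mathcal S$ keep their centered Gaussian law. Hence
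$$\{\langle u,G\rangle:u\perp_\Sigma\mathcal S\}\ \text{ is independent of }\ \{L_h,\langle\beta_k,G\rangle:h\le H,\ k\le K\}.\tag{S.1}$$

**Proof of Theorem 1.** Lengths and orthogonality in this proof refer to $\langle\cdot,\cdot\rangle_\Sigma$. Write a unit vector as $u=t\beta+\sqrt{1-t^2}\,u'$, with unit vectors $\beta\in\mathcal S$ and $u'\perp\mathcal S$, and $t\in[0,1]$. For $t<1$, put $t'=t/\sqrt{1-t^2}$. By (S.1),
$$\theta_h(u)=\mathbb E[L_h\{2\Phi(t'\langle\beta,G\rangle)-1\}],\qquad\tau(u,\beta)=\mathbb E|2\Phi(t'\langle\beta,G\rangle)-1|.$$
Thus $|\theta_h(u)|\le\tau(u,\beta)$, which also holds trivially at $t=1$. Taking $u\perp\mathcal S$ now shows that $D(\mathcal S)=0$.

We have $|2\Phi(x)-1-\sqrt{2/\pi}\,x|\le\sqrt{2/\pi}\,|x|^3/6$, and a standard normal variable has third absolute moment below 2. If $t^2\le\kappa/2$, then $t'^2\le\kappa$, and Assumption 2 gives
$$\max_h|\theta_h(u)|\ge\sqrt{2/\pi}\,(\kappa t'-t'^3/3)\ge\kappa t/2.$$

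Suppose $\alpha=\angle_\Sigma(\mathcal A,\mathcal S)>0$. There is a unit $u_1\in\mathcal A+\mathcal S$, orthogonal to $\mathcal A$, whose projection on $\mathcal S$ has length $\alpha$. Choose a unit $u_2\perp\mathcal A+\mathcal S$, and set
$$u=(\kappa/2)^{1/2}u_1+(1-\kappa/2)^{1/2}u_2.$$
Then $\tau(u,b)=0$ for all $b\in\mathcal A$, and $t=\alpha\sqrt{\kappa/2}$. Therefore $D(\mathcal A)\ge\kappa^{3/2}\alpha/3$. ∎

**Proof of Theorem 2(a).** The integrands defining $\tau$ and $\theta_h$ are bounded by one and form classes of Vapnik–Chervonenkis dimension $O(d)$. Contamination changes the law of a pair by at most $2\varepsilon$ in total variation. The standard maximal inequality for such classes (van der Vaart and Wellner, 1996) therefore shows that, with probability at least $0.95$, all the sample correlations are within $\zeta=C(\sqrt{d/n}+\varepsilon)$ of their values under $P$.

The sample criterion is then uniformly within $2\zeta$ of $D$. Hence $D(\hat{\mathcal S}_1)\le4\zeta$, and Theorem 1 applies. ∎

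### S2. Proof of Theorem 2(b)

Let $\delta_*$ be the expression in braces in the theorem. We may assume that $n$ is large and that $\ell^6\delta_*$ is below a small constant, since otherwise the bound is trivial. Then
$$\rho_0=\ell^5(\gamma+d/\sqrt{n_1})$$
is as small as we need.

For fixed $W$, write
$$\Gamma=\frac{d\,W\Sigma W^\top}{\operatorname{tr}(W\Sigma W^\top)}=I+B,\qquad\Delta=\|B\|_F.$$
For a clean pair, $WG$ is a fixed positive multiple of $\Gamma^{1/2}\xi$, where $\xi\sim N(0,I)$. With $Z_0=\sqrt d\,\xi/\|\xi\|$,
$$Z=q^{-1/2}\Gamma^{1/2}Z_0,\qquad q=1+Z_0^\top BZ_0/d.\tag{S.2}$$
Below, $u$ denotes a unit vector and $A$ a traceless symmetric matrix with $\|A\|_F=1$.

**Lemma S1.** *If $\Gamma$ has condition number at most $M$, then for $p\ge2$,*
$$\|u^\top Z\|_p\le C\sqrt p,\qquad\|q-1\|_p\le Cp\Delta/d,\qquad\|\langle\Psi-B,A\rangle\|_p\le Cp,$$
*and $\|\mathbb E\Psi-B\|_F\le C\Delta/d$. If $\Delta\le1/4$, then also*
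$$|\mathbb E\langle\Psi,A\rangle^2-\sigma_d|\le C\Delta,\qquad\sigma_d=2d/(d+2).$$

*Proof.* We have $\mathbb E(\xi^\top A\xi\mid Z_0)=Z_0^\top AZ_0$ and $\mathbb E(\xi\mid Z_0)=c_dZ_0$, with $c_d\ge\sqrt{2/\pi}$. Jensen's inequality and Gaussian moment bounds give
$$\|u^\top Z_0\|_p\le C\sqrt p,\qquad\|Z_0^\top AZ_0\|_p\le Cp.\tag{S.3}$$
The variable $q$ and the eigenvalues of $\Gamma$ lie in $[M^{-1},M]$, so the first two claims follow.

Put $A'=\Gamma^{1/2}A\Gamma^{1/2}$, which has trace $\langle B,A\rangle$. Then
$$\langle\Psi-B,A\rangle=q^{-1}Z_0^\top\{A'-\langle B,A\rangle\Gamma/d\}Z_0.$$
The matrix in braces is traceless. Its Frobenius norm is bounded, because $\Delta\le\|\Gamma\|_F\le M\sqrt d$. This gives the third claim. The quadratic form has mean zero, so the expectation of the display is at most $C\|q^{-1}-1\|_2\le C\Delta/d$ in absolute value.

Finally, let $\Delta\le1/4$. Then $\|A'-A\|_F$, $|\operatorname{tr}(A'-A)|$ and $|q-1|$ are at most $C\Delta$. By (S.3), $\|Z^\top AZ-Z_0^\top AZ_0\|_2\le C\Delta$. Since $\mathbb E(Z_0^\top AZ_0)^2=\sigma_d$, the last claim follows. ∎

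Couple each observed pair to a clean pair, independently across pairs, so that the two differ with probability at most $2\varepsilon\le\gamma/2$. In a given fold, at most $\gamma n_1$ pairs differ, except with probability $e^{-\gamma n_1/6}$. Let $\mathbb P_*$ be the empirical measure of the clean fold, and let $\mathbb P_w$ be the weighted measure of the observed fold.

**Lemma S2.** *Fix $W$ with $\Delta\le1/4$, and put $\rho=\Delta+\rho_0$. With probability at least $1-Cn^{-2}$,*
$$\|(\mathbb P_w-\mathbb P_*)\Psi\|_F\le C(\gamma\rho)^{1/2},\qquad\sup_{|\varphi|\le1}\|(\mathbb P_w-\mathbb P_*)(\varphi Z)\|\le C\gamma^{3/4}\rho^{1/4}.$$

*Proof.* We have $\|\Psi\otimes\Psi\|_{\rm op}\le d^2$ and $\|\mathbb E(\Psi\otimes\Psi)^2\|_{\rm op}\le Cd^2$. The matrix Bernstein inequality (Tropp, 2012) bounds the sampling error of $\mathbb P_*(\Psi\otimes\Psi)$ in operator norm by $Cd\sqrt{\ell/n_1}$. Weights equal to $1/n_1$ on the unchanged pairs and zero elsewhere are feasible in (5.1). Lemma S1 therefore gives, for every $A$,
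$$\mathbb P_*\langle\Psi,A\rangle^2\le\sigma_d+C\rho,\qquad\mathbb P_w\langle\Psi,A\rangle^2\le\sigma_d+C\rho.\tag{S.4}$$

Let $h_A=\min(\langle\Psi,A\rangle^2,\ell^4)$. The moment bounds in Lemma S1 imply exponential tails, so $\mathbb Eh_A\ge\sigma_d-C\Delta-1/n$. The function $x\mapsto\min(x^2,\ell^4)$ is $2\ell^2$-Lipschitz, and $\|\Psi\|_F\le d$. Symmetrization, contraction and the bounded differences inequality give, with probability at least $1-n^{-2}$,
$$\sup_A|\mathbb P_*h_A-\mathbb Eh_A|\le C\ell^2d/\sqrt{n_1}+C\ell^4\sqrt{\ell/n_1}.$$

Let $\nu$ be the part of $\mathbb P_w$ carried by the unchanged pairs. It is dominated by both $\mathbb P_w$ and $\mathbb P_*$, and has mass at least $1-2\gamma$. Hence
$$\nu\langle\Psi,A\rangle^2\ge\mathbb P_*h_A-2\gamma\ell^4\ge\sigma_d-C\rho.$$
Subtract this from (S.4). Each of the positive measures $\mathbb P_w-\nu$ and $\mathbb P_*-\nu$ has mass at most $2\gamma$, and gives $\langle\Psi,A\rangle^2$ an integral of at most $C\rho$. Cauchy–Schwarz proves the first bound.

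Every pair, clean or not, has $\|Z\|^2=d$. Thus $(u^\top Z)^2=1+\langle\Psi,uu^\top-I/d\rangle$, and both measures give $(u^\top Z)^4$ an integral of at most $C\rho$. Hölder's inequality proves the second bound. ∎

We apply these lemmas conditionally on the preceding folds. We also use Hoeffding's inequality in Hilbert space: an average of $n_1$ independent vectors bounded by $b$ is within $Cb\sqrt{\ell/n_1}$ of its mean with probability at least $1-n^{-2}$. The total failure probability below is $O(\ell/n^2)$.

**Standardization.** Suppose that $\Gamma\succeq I/M$ and $\|\hat B-B\|_F\le1/(4M)$. Then
$$(I+\hat B)^{-1/2}\Gamma(I+\hat B)^{-1/2}=I+F,\qquad\|F\|_F\le2M\|\hat B-B\|_F\le\tfrac12.$$
After normalizing the trace, the updated value of $\Delta$ satisfies
$$\Delta'\le4M\|\hat B-B\|_F.\tag{S.5}$$

In Step 2, Lemma S1 shows that the covariance of $\Psi$ has bounded operator norm, and its trace is at most $d^2$. Since $\Delta\le M\sqrt d$, the same lemma and (5.2) give
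$$\|\hat B-B\|_F\le C\big(d/\sqrt{n_1}+\sqrt\gamma+d^{-1/2}\big)\le1/(16M),$$
provided $d_0$ is large enough. Hence $\Delta\le1/4$ after Step 2.

In Step 3, the two lemmas and the arithmetic–geometric mean inequality give
$$\|\hat B-B\|_F\le C\big\{\Delta/d+\sqrt{\gamma(\Delta+\rho_0)}+d\sqrt{\ell/n_1}\big\}\le\Delta/(8M)+C\rho_0.$$
By (S.5), $\Delta'\le\Delta/2+C\rho_0\le1/4$. At the end of Step 3 we therefore have $\Delta\le C\rho_0$.

**Regression.** In the coordinates $\xi$, the subspace is $\mathcal B=\Gamma^{1/2}W^{-\top}\mathcal S$. By (S.1), reversing the component of $\xi$ orthogonal to $\mathcal B$ preserves the joint law of $(\xi,L_h)$. Hence $\nu_h=\mathbb E(L_hZ_0)$ lies in $\mathcal B$.

Since $\mathbb E|u^\top(Z_0-\xi)|\le\sqrt{2/d}$, Assumption 2 gives $\max_h|u^\top\nu_h|\ge\kappa/2$ for unit $u\in\mathcal B$. The vectors $b_h^*=\Gamma^{-1/2}\nu_h$ consequently span $W^{-\top}\mathcal S$. They have length at most 2, and the $K$th singular value of $(b_1^*,\ldots,b_H^*)$ is at least $\kappa/4$.

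Put $Z^*=\Gamma^{1/2}Z_0$. Then
$$\mathbb E\{(L_h-b^\top Z^*)Z^*\}=\Gamma(b_h^*-b).$$
For fixed $b$ with $\|b\|\le4$, the increment in Step 4 differs from this vector by four errors:

- Replacing $Z^*$ by $Z$ costs at most $C\Delta/d$, by (S.2), Lemma S1 and Hölder's inequality.
- Clipping costs at most $Ce^{-c\ell^2}$, because the residual is sub-Gaussian.
- Sampling costs at most $C\ell\sqrt{d\ell/n_1}$.
- Contamination and weighting cost at most $C\ell\gamma^{3/4}\rho_0^{1/4}$, by Lemma S2.

Their sum is at most $C\ell^6\delta_*$. Since $\|I-\Gamma\|_{\rm op}\le1/4$, the updated vector satisfies
$$\|b'-b_h^*\|\le\tfrac14\|b-b_h^*\|+C\ell^6\delta_*.$$
By induction the iterates have length at most 4, and the last is within $C\ell^6\delta_*$ of $b_h^*$. The singular value bound and Wedin's perturbation theorem give the same order of error for the singular space. Finally, $\|W^\top b\|_\Sigma^2$ is proportional to $b^\top\Gamma b$, so the bound carries over to $\angle_\Sigma(\hat{\mathcal S}_2,\mathcal S)$. ∎

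### S3. Upper bounds in Theorems 4 and 5

We may assume that $m$ exceeds a large constant, since otherwise the bounds are trivial. The kernel $U\otimes U$ has Hilbert–Schmidt norm one. Thus, with probability at least $0.95$,
$$\eta=\|\hat T-T\|_{\rm op}\le C(n^{-1/2}+\varepsilon)\le Cm_1^{-r}.$$
We work on this event.

By (2.4), the eigenvalues of $T$ lie between $c_1j^{-a}$ and $C_1j^{-a}$ for some constants $c_1,C_1$. Choose $c_0$ so small that $\eta\le(c_1/3)m^{-r}$. Since $r\ge a$, Weyl's inequality gives
$$\hat\vartheta_m\ge(2c_1/3)m^{-a}\ge2\eta,\qquad\hat\vartheta_{m+1}\le2C_1m^{-a}.$$
Let $\mathcal V=\operatorname{span}\{\hat\psi_1,\ldots,\hat\psi_m\}$. It follows from (2.4) that
$$\begin{aligned}&\|v\|_\Sigma^2\asymp\langle v,\hat Tv\rangle\ge cm^{-a}\|v\|^2&&(v\in\mathcal V),\\&\|v\|_\Sigma^2\le Cm^{-a}\|v\|^2&&(v\perp\mathcal V).\end{aligned}\tag{S.6}$$

**Approximation.** Let $E$ be the orthogonal projection on $\mathcal V^\perp$, and let $\beta\in\mathcal S$ have $\|\beta\|=1$. By Assumption 3, at least half of its squared norm lies in a bounded number of leading eigenfunctions. Hence $\|\beta\|_\Sigma\asymp1$.

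Put $k=\lfloor\{c_1/(4C_1)\}^{1/a}m\rfloor$. On the span of $\psi_1,\ldots,\psi_k$ we have $\hat\vartheta_{m+1}\|T^{-1}\|_{\rm op}\le1/2$. For $x$ in this span,
$$Ex=\hat TET^{-1}x+E(T-\hat T)T^{-1}x,$$
so
$$\|Ex\|\le\hat\vartheta_{m+1}\|ET^{-1}x\|+\eta\|T^{-1}x\|.$$
Iterating gives $\|Ex\|\le2\eta\|T^{-1}x\|$.

Take $x$ to be the projection of $\beta$ on this span. Summing over dyadic blocks and using $s\ge a/2$,
$$\|T^{-1}x\|^2\le C\sum_{j\le m}j^{2a}\langle\beta,\psi_j\rangle^2\le C\sum_{i:\,2^i\le m}2^{i(2a-2s)}\le Cm^a.$$
Also $\|\beta-x\|\le Cm^{-s}$. Together with (S.6), this yields
$$\|E\beta\|\le Cm^{-s},\qquad\|E\beta\|_\Sigma\le Cm^{-r}.\tag{S.7}$$

**The projected model.** Let $\Pi$ be the $\Sigma$-orthogonal projection on $\mathcal V$. By (S.7), $\|\beta-\Pi\beta\|_\Sigma\le Cm^{-r}$, so $\Pi\mathcal S$ has dimension $K$.

The variables $\langle\beta_j-\Pi\beta_j,N\rangle$ are independent of $\{\langle v,N\rangle:v\in\mathcal V\}$ and can be absorbed into $e$. Conditionally on the first half of the sample, the coordinates (3.3) therefore satisfy Assumption 1 exactly, with subspace $\Pi\mathcal S$. They satisfy Assumption 2 with constant $\kappa/2$, because
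$$|\mathbb E(L_h\langle\beta-\Pi\beta,G\rangle)|\le Cm^{-r}.$$
By (S.6), their scatter matrix has bounded condition number. Projection does not increase total variation distance. Hence Theorem 2 applies with $d=m$.

For $m\le m_1$ we have $\sqrt{m/n}+\varepsilon\le2m^{-r}$. For $m\le m_2$ we also have $\varepsilon^{3/4}(m^2/n)^{1/8}\le m^{-r}$. The sample size condition in Theorem 2(b) holds for large $n$, since $m\le n^{1/3}$. Therefore, with conditional probability at least $0.95$,
$$\angle_\Sigma(\hat{\mathcal S},\Pi\mathcal S)\le C\Lambda m^{-r},$$
where $\Lambda=1$ for $\hat{\mathcal S}_1$ and $\Lambda=\ell^6$ for $\hat{\mathcal S}_2$.

For each unit $\beta\in\mathcal S$, there is thus a $\hat\beta\in\hat{\mathcal S}$ with $\|\hat\beta-\beta\|_\Sigma\le C\Lambda m^{-r}$. Apply (S.6) to $\hat\beta-(\beta-E\beta)\in\mathcal V$, and use (S.7). This gives $\|\hat\beta-\beta\|\le C\Lambda m^{-s}$. ∎

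### S4. The lower bounds

**A family of models.** Take $S=1$, $\mu=0$ and $X=\sum_j\lambda_j^{1/2}\xi_j\psi_j$. We single out a block of $m\ge K$ scores.

- For $\mathcal P_d$, let all $\lambda_j=1$, and let the block be the last $m=d-K$ coordinates.
- For $\mathcal P$, let the block be $m<j\le2m$. Put $\lambda_j=m^{-a}$ on the block and $\lambda_j=j^{-a}$ elsewhere.

Let $Y_k'=\xi_k+z_k$ for $k\le K$, and write $z=z_1$. Choose points $y_0,\ldots,y_K$ in distinct slices. Draw an independent index $k$ uniformly from $\{1,\ldots,K\}$. Set $Y=y_k$ if $Y_k'>0$, and $Y=y_0$ otherwise. We let the statistician also see this index and $z_1,\ldots,z_K$, which only strengthens the lower bounds.

Under $P_0$, all the $\xi_j$ and $z_k$ are independent standard normal. For a unit $v\in\mathbb R^m$, let $x$ be the component of the block along $v$. The law $P_v$ differs from $P_0$ only in that
$$x\mid z\sim N(\delta z,1-\sigma),\qquad 0<\delta\le\tfrac14,\quad\delta^2\le\sigma\le\tfrac18.$$
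Then $\omega=\operatorname{var}(x)\in[1/2,1]$, and $Y_1'=\xi_1+(\delta/\omega)x+e_1$ with $e_1$ independent of $X$. Thus Assumption 1 holds.

The $K$ indices are independent, each has variance at least one, and each $Y_k'$ has variance two. Gaussian integration shows that Assumption 2 holds with constant $(2\pi)^{-1/2}K^{-3/2}$.

In the functional case we always take $\delta\le m^{-r}$. Identify $v$ with the corresponding element of $\mathscr H$. It can be taken as the $2m$th eigenfunction, with eigenvalue $\omega m^{-a}$, and
$$\mathcal S_v=\operatorname{span}\{\psi_1+(\delta/\omega)m^{a/2}v,\ \psi_2,\ldots,\psi_K\}.$$
The tail sum in Assumption 3 is at most 1 for $k<K$, at most $4m^{-2s}$ for $K\le k<2m$, and zero afterwards. So (2.2) ensures that $P_0$ and all $P_v$ belong to the class.

The scatter operators are all within a factor two of the scatter operator $\Sigma_0$ of $P_0$. For $v'$ either a unit vector or zero,
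$$\angle_{\Sigma_0}(\mathcal S_v,\mathcal S_{v'})\ge c\delta\|v-v'\|,\qquad\angle(\mathcal S_v,\mathcal S_{v'})\ge c\delta m^{a/2}\|v-v'\|,\tag{S.8}$$
where the factor $m^{a/2}$ is omitted in $\mathbb R^d$.

Call an output *accurate for $v$* if at least one of its two errors is below a sufficiently small multiple of the corresponding scale in (S.8). For each loss, the triangle inequality confines the relevant vectors $v$ to a set of diameter less than $1/2$. A fixed output is therefore accurate only on the union of two such sets.

**Proofs of Theorem 3(a) and the converse in Theorem 4.** Take $\sigma=\delta^2$. Then
$$\operatorname{KL}(P_v\|P_0)=-\tfrac12\log(1-\delta^2)\le\delta^2.$$
Choose $e^{cm}$ unit vectors at mutual distances at least $1/2$. An output is accurate for at most two of them. If $m$ is large and $n\delta^2$ is a sufficiently small multiple of $m$, Fano's inequality for lists of size two shows that some $P_v$ gives an inaccurate output with probability at least $1/2$.

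Now suppose instead that $\delta\le\varepsilon/4$, and take four of these vectors. By Pinsker's inequality, each $P_v$ is within $\varepsilon/4$ of $P_0$ in total variation. The maximum of the four measures therefore has mass at most $1+\varepsilon$. Hence one probability measure $Q$ dominates all four measures $(1-\varepsilon)P_v$. Under $Q$, the output is inaccurate for at least one of the four vectors with probability at least $1/2$.

In $\mathbb R^d$, use $\delta=c\min(1,\sqrt{d/n})$ or $\delta=\varepsilon/4$, whichever is larger. For $\mathcal P$, use $m=\lceil Cm_1\rceil$ and $\delta=m^{-r}$, with $C$ large. By (3.2), one of the two arguments applies. ∎

**A contamination that hides the direction.** We follow the hidden-direction method of Diakonikolas, Kane and Stewart (2017), adapted to regression by Diakonikolas, Kong and Stewart (2019). What we need in addition is the precise size of the unmatched moments. Assume that $n$ is large and
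$$\varepsilon\ge n^{-1/2},\qquad m^2\le n,\qquad\delta\le\ell^{-2}\varepsilon^{3/4}(m^2/n)^{1/8}.\tag{S.9}$$
Put $z_0=\sqrt{8\ell}$, $R=C_2\delta z_0/\varepsilon$ and $\sigma=\varepsilon R^2$, where $C_2$ is a large absolute constant. Then
$$\delta^2\le\sigma\le C\ell^{-3}\le\tfrac18,\qquad R^8\le C\ell^{-12}m^2/(n\varepsilon^2).\tag{S.10}$$

Consider the law with mass $1/2$ at $0$, mass $1/6$ at each of $\pm1$, and mass $1/12$ at each of $\pm2$. Its first three moments are $(0,1,0)$. The masses are positive and the Vandermonde matrix has full rank. Hence every sufficiently small perturbation of these moments is attained by a law on the same five points.

For $|z|\le z_0$ we have $|\delta z/R|\le\varepsilon/C_2$. We can therefore choose a variable $V_z$ on these points whose $j$th moment is perturbed by $-(1-\varepsilon)(\delta z/R)^j/\varepsilon$, for $j=1,2,3$.

Given such a $z$, let $\zeta=\delta z$ with probability $1-\varepsilon$, and $\zeta=RV_z$ otherwise. For $|z|>z_0$, let $\zeta=\delta z$. Define $Q_v$ like $P_v$, but with
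$$x=\zeta+\sqrt{1-\sigma}\,\xi_0,$$
where $\xi_0$ is an independent standard normal variable. Then $Q_v\ge(1-\varepsilon)P_v$. For $|z|\le z_0$, the first three conditional moments of $\zeta$ are $(0,\sigma,0)$. Those of $x$ are therefore $(0,1,0)$.

Let $\mathcal L_v=dQ_v/dP_0$, and put $\chi(v,v')=\mathbb E_{P_0}\{(\mathcal L_v-1)(\mathcal L_{v'}-1)\}$.

**Lemma S3.** *Under (S.9), let $v,v'$ be independent and uniform on the unit sphere, and let $p=2\lceil\ell^2\rceil$. Then $n\|\chi(v,v')\|_p\le C\ell^{-8}$.*

*Proof.* Let $a_k(z)$ be the conditional mean under $Q_v$ of the $k$th normalized Hermite polynomial of $x$. With $\varrho=v^\top v'$, Hermite orthogonality gives
$$\chi(v,v')=\sum_{k\ge1}\varrho^k\,\mathbb Ea_k(z)^2.$$
The Hermite generating function shows that
$$a_k(z)=(k!)^{-1/2}\,\mathbb E\{(\zeta+\mathrm i\sqrt\sigma\,\xi_0)^k\mid z\}.$$
Since $\mathbb E|\xi_0|^k\le\sqrt{k!}$,
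$$|a_k(z)|\le2^k(k!)^{-1/2}\,\mathbb E(|\zeta|^k\mid z)+(4\sigma)^{k/2}.$$

For $|z|\le z_0$, we have $a_1=a_2=a_3=0$ and $\mathbb E(|\zeta|^k\mid z)\le2\varepsilon(2R)^k$. Thus
$$a_k(z)^2\le8\varepsilon^2(16R^2)^k/k!+2(4\sigma)^k.$$
For $|z|>z_0$, we have $\sum_{k\ge1}a_k(z)^2\le2e^{4\delta^2z^2}+2\le4e^{z^2/4}$. The Gaussian integral of this bound over $|z|>z_0$ is at most $Cn^{-2}$. Using $\sigma^4\le\varepsilon^2R^8$, we obtain
$$|\chi(v,v')|\le C\varepsilon^2R^8\varrho^4e^{16R^2|\varrho|}+Cn^{-2}.$$

The variable $\sqrt m\,\varrho$ is sub-Gaussian with an absolute constant. Hence
$$\|\varrho^4\|_{2p}\le Cp^2/m^2,\qquad\|e^{16R^2|\varrho|}\|_{2p}\le2e^{CpR^4/m}\le C,$$
where the last step uses (S.10) and $n\varepsilon^2\ge1$. Hölder's inequality and (S.10) complete the proof. ∎

**Proofs of Theorems 3(b) and 5(b).** In $\mathbb R^d$, take equality in the last condition of (S.9). For $\mathcal P$, take $m=\lceil m_2\rceil$ and $\delta=\ell^{-2}m^{-r}$. Then (4.1) implies (S.9) for large $n$.

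We use a tensor-power argument as in Brennan et al. (2021). Fix a query $\varphi$ with means $\pi_0$ under $P_0$ and $\pi_v$ under $Q_v$. Cauchy–Schwarz in $L_2(P_0^{\otimes p})$ gives
$$\mathbb E_v(\pi_v-\pi_0)^p=\big\langle(\varphi-\pi_0)^{\otimes p},\mathbb E_v(\mathcal L_v-1)^{\otimes p}\big\rangle\le\{\pi_0(1-\pi_0)\|\chi\|_p\}^{p/2}.$$
By Lemma S3 and Markov's inequality, the difference $y=|\pi_v-\pi_0|$ satisfies
$$4ny^2\le\pi_0(1-\pi_0)\le\pi_v(1-\pi_v)+y,$$
except on a set of $v$ with probability at most $e^{-2\ell^2}$. Outside this set, either $y\le1/n$ or $3ny^2\le\pi_v(1-\pi_v)$. In both cases $\pi_0$ is a valid answer under $Q_v$.

Let the oracle return $\pi_0$ whenever that is valid, and $\pi_v$ otherwise. Fix the estimator's random choices, and consider the queries it makes when every answer is $\pi_0$. There are at most $e^{\ell^2}$ of them. With probability at least $1-e^{-\ell^2}$ over $v$, all these answers are valid, and the estimator returns one fixed output.

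That output is accurate only on two sets of diameter less than $1/2$. Each lies in a cap $\{v:v^\top v_0\ge1/2\}$, which has probability at most $4/m$ by Chebyshev's inequality. The overall probability of an accurate output is thus at most $8/m+e^{-\ell^2}\le1/2$. Averaging over the estimator's random choices gives a single $v$ with the required property. ∎

**Proof of Proposition 1.** Use the same $P_0$ and $Q_v$. The separation follows from (S.8). Writing $O_i$ for the $i$th observation, the likelihood ratio of the mixture is
$$\sum_{I\subseteq\{1,\ldots,n\}}\mathbb E_v\prod_{i\in I}\{\mathcal L_v(O_i)-1\}.$$
Under $P_0$, these terms are mutually orthogonal, with squared norms $\mathbb E\chi(v,v')^{|I|}$. Those with $|I|>\ell^2$ are orthogonal to $F$. By Lemma S3, the remaining nonconstant terms have total squared norm at most
$$\sum_{1\le j\le\ell^2}\binom nj\|\chi\|_p^j\le e^{n\|\chi\|_p}-1\le C\ell^{-8}.$$
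Cauchy–Schwarz finishes the proof. ∎

## References

Bakshi, A. and A. Prasad (2021). Robust linear regression: Optimal rates in polynomial time. *Proceedings of STOC*.

Boente, G., M. Salibián Barrera, and D. E. Tyler (2014). A characterization of elliptical distributions and some optimality properties of principal components for functional data. *Journal of Multivariate Analysis 131*, 254–264.

Brennan, M., G. Bresler, S. B. Hopkins, J. Li, and T. Schramm (2021). Statistical query algorithms and low-degree tests are almost equivalent. *Proceedings of COLT*.

Chen, R., S. Tian, D. Huang, Q. Lin, and J. S. Liu (2023). On the optimality of functional sliced inverse regression. arXiv:2307.02777.

Chen, X., J. Zhang, and W. Zhou (2022). High-dimensional elliptical sliced inverse regression in non-Gaussian distributions. *Journal of Business & Economic Statistics 40*, 1204–1215.

Cheng, Y., I. Diakonikolas, and R. Ge (2019). High-dimensional robust mean estimation in nearly-linear time. *Proceedings of SODA*.

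Diakonikolas, I., S. B. Hopkins, A. Pensia, and S. Tiegel (2025). SoS certificates for sparse singular values and their applications: Robust statistics, subspace distortion, and more. *Proceedings of STOC*.

Diakonikolas, I., G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart (2019). Robust estimators in high dimensions without the computational intractability. *SIAM Journal on Computing 48*, 742–864.

Diakonikolas, I., D. M. Kane, and A. Pensia (2020). Outlier robust mean estimation with subgaussian rates via stability. *Advances in Neural Information Processing Systems 33*.

Diakonikolas, I., D. M. Kane, and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*.

Diakonikolas, I., W. Kong, and A. Stewart (2019). Efficient algorithms and lower bounds for robust linear regression. *Proceedings of SODA*.

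Dürre, A., D. E. Tyler, and D. Vogel (2016). On the eigenvalues of the spatial sign covariance matrix in more than two dimensions. *Statistics & Probability Letters 111*, 80–85.

Feldman, V., E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM 64*(2).

Ferré, L. and A.-F. Yao (2003). Functional sliced inverse regression analysis. *Statistics 37*, 475–488.

Gao, C. (2020). Robust regression via multivariate regression depth. *Bernoulli 26*, 1139–1170.

Hall, P. and J. L. Horowitz (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics 35*, 70–91.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM 45*, 983–1006.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association 86*, 316–327.

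Novikov, G. (2025). Nearly optimal robust covariance and scatter matrix estimation beyond Gaussians. arXiv:2502.06564.

Prasad, A., A. S. Suggala, S. Balakrishnan, and P. Ravikumar (2020). Robust estimation via robust gradient estimation. *Journal of the Royal Statistical Society, Series B 82*, 601–627.

Solea, E., E. Christou, and J. Song (2023). Robust inverse regression for multivariate elliptical functional data. *Statistica Sinica*, preprint SS-2023-0341, doi:10.5705/ss.202023.0341.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, 389–434.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *The Annals of Statistics 15*, 234–251.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
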